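# Muon Can Follow Any Vector Field on a Convex Lipschitz Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is known to fail on some convex Lipschitz functions. In the existing counterexamples it fails by getting stuck on a line. We ask whether convexity places any restriction on what Muon does when it does not converge.

We find that it places essentially none. For every smooth vector field on a ball, and every bound $\beta<1$ on the momentum, we construct a convex Lipschitz function on which a few entries of Muon's iterates integrate that field. The error vanishes with the stepsize. One function works for all small stepsize schedules, all momentum schedules below $\beta$, and almost every initialization in a prescribed bounded set. Up to a change of speed, the result also holds for the Newton–Schulz iteration used in practice. Finally, we construct a single convex piecewise-linear function for which it is undecidable whether Muon, started near a given matrix, reaches a minimizer or sends the loss to infinity.

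## 1 Introduction

Muon [Jor+24] updates a weight matrix along the polar factor of an average of past gradients. Parshakova, Khaled, Crawshaw, Garrigos and Gower [Par+26] proved that it need not minimize a convex Lipschitz function. They observed that Muon acts on diagonal matrices as signed momentum [Ber+18], and they extended an example of Karimireddy et al. [Kar+19]. Lai, Lin and Zhang [LLZ26] then obtained failure from almost every initialization, for every fixed momentum and with adaptive stepsizes.

These examples share one mechanism. Two diagonal entries always move in opposite directions, so their sum is conserved and the iterates stay on a line that misses the solution. This leaves room for a weaker positive theory. Convexity might still force Muon to settle somewhere when its stepsizes vanish. There might also be a checkable condition that separates good instances from bad ones.

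We rule out both possibilities. On convex Lipschitz functions, Muon with vanishing stepsizes can follow a periodic orbit, a gradient ascent flow or the Lorenz equations. It can also carry out an arbitrary computation.

The reason is that a convex function can make Muon perform a *stop-gradient* operation. One group of parameters copies another, against the slope of the loss if necessary, while the gradient that it sends back vanishes. Given such a copy, any vector field can be written as a partial gradient of a jointly convex function.

### 1.1 Contributions

**A convex stop-gradient.** We give a convex penalty under which the rescaled mean of $O(1/(1-\beta))$ diagonal entries tracks another entry, even when the penalty has zero slope at zero tracking error (Proposition 3.2).

**Universality.** Muon integrates any prescribed vector field on $\mathbb R^k$, with error $O(\sqrt\lambda)$ at stepsize $\lambda$, using matrices of side $O(k/(1-\beta))$ (Theorem 4.1).

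**Practical variants.** The construction covers Nesterov momentum, momentum schedules bounded away from one, and any fixed number of Newton–Schulz steps (Theorem 4.2). The counterexamples of [Par+26, LLZ26] use fixed Polyak momentum and the exact polar factor.

**Undecidability.** Convergence of Muon is undecidable on one fixed convex piecewise-linear function with rational coefficients (Theorem 5.1).

Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Muon with bounded momentum

For a matrix with reduced SVD $D=U\Sigma V^\top$, let $\operatorname{polar}(D)=UV^\top$, with $\operatorname{polar}(0)=0$. Fix $\beta\in[0,1)$. A *run* of Muon on a convex function $f:\mathbb R^{m\times n}\to\mathbb R$ is a sequence

$$
\begin{aligned}
M_t&=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad G_t\in\partial f(W_t),\quad M_{-1}=0,\\
W_{t+1}&=W_t-\lambda_t\operatorname{polar}(D_t).
\end{aligned}\tag{Muon}
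$$

Here $\beta_t\in[0,\beta]$, $\lambda_t>0$ and $\sum_t\lambda_t=\infty$. The matrix $D_t$ is either $M_t$ (Polyak) or $\beta_tM_t+(1-\beta_t)G_t$ (Nesterov). We write

$$\alpha=1-\beta,\qquad N_\beta=5\lceil 3/\alpha\rceil,\qquad \tau_t=\sum_{s<t}\lambda_s .$$

We use only one property of the momentum. Setting $G_{-1}=0$, the matrix $D_t$ is a convex combination

$$D_t=\sum_{s=-1}^t\omega_{t,s}G_s,\qquad\text{with}\qquad\sum_{s\le t-j}\omega_{t,s}\le\beta^j\quad(j\ge1).\tag{1}$$

In particular $\omega_{t,t}\ge\alpha$.

A run that starts at a minimizer and always receives the zero subgradient never moves. To exclude such degenerate runs, we call a run *regular* if at least one of the following holds.

- **(a)** Each $G_t$ is a limit of gradients of $f$ at points tending to $W_t$.
- **(b)** No two diagonal entries of $W_0$ differ by a finite integer combination of the stepsizes.

Condition (a) allows every initialization and every adaptive stepsize rule. For a piecewise-linear function it means that the oracle returns the gradient of an active piece. Condition (b) allows every choice of subgradients. For stepsizes fixed offline it excludes only countably many hyperplanes, so it holds for almost every $W_0$.

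## 3 A convex function that stops gradients

Let $m,n\ge d(N+1)$. We store a vector $x\in\mathbb R^d$ in the upper left $d\times d$ block of $W$, either as its first column (*column layout*) or as its diagonal (*diagonal layout*). The next $dN$ diagonal entries form $d$ groups $y^1,\dots,y^d\in\mathbb R^N$, whose entries we call *replicas*. For $y\in\mathbb R^N$, write $\bar y$, $y_{\max}$ and $y_{\min}$ for its mean, largest entry and smallest entry.

Except in Theorem 4.2, the parameters are

$$N=N_\beta,\qquad \rho=1,\qquad\delta=\tfrac18,\qquad A=10 .$$

**Definition 3.1.** Let $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ be convex and $\frac{\delta}{2A}$-Lipschitz. Assume that $\psi$ is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Set

$$
S(y,e)=\max\big\{y_{\max}-\bar y+\psi(e),\ \bar y-y_{\min}+\psi(-e)\big\}+\rho\,(y_{\max}-y_{\min})+\frac{\delta}{N^2}\sum_{i<j}|y_i-y_j| .
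$$

The *lift* of $\Phi$ is

$$f(W)=\Phi(x,z)+\sum_{l=1}^dS(y^l,x_l-z_l),\qquad z_l=A\,\bar y^l .\tag{2}$$

The lift is convex and Lipschitz. We regard $z$ as a copy of $x$, and measure its quality by

$$\Delta(W)=\max_l\max\big\{y^l_{\max}-y^l_{\min},\ |x_l-z_l|\big\},\qquad\Delta_t=\Delta(W_t).$$

To see how the copy works, suppose that the replicas in a group are close together and that $z_l$ lags behind $x_l$. The first branch of the maximum is then active. Its term $y_{\max}-\bar y$ has gradient $1-1/N$ on one replica and $-1/N$ on each of the others. These numbers sum to zero, so the term would not move the mean under subgradient descent. Their signs, however, are almost all negative, so Muon raises the mean at a constant speed. Momentum spreads the large entry over only about $1/\alpha$ replicas, which is a minority of the group. The function $\psi$ merely selects the branch, and its slope can be as small as we like.

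**Proposition 3.2 (Tracking).** There are constants $K$ and $C_0$, depending only on $\beta$, with the following property. Consider a regular run on any lift, and suppose that $\lambda_s\le\lambda$ for all $s\ge t_0-K$. Then

$$\Delta_t\le\psi^{-1}(C_0\lambda)+C_0\lambda\qquad\text{whenever}\qquad\tau_t-\tau_{t_0}\ge C_0(\Delta_{t_0}+\lambda).$$

In particular, $\Delta_t\to0$ if $\lambda_t\to0$.

Neither the accuracy nor the waiting time depends on $\Phi$. If $\Phi$ is smooth and $\psi'(0)=0$, the gradient received by $x$ therefore approaches $\nabla_x\Phi(x,z)|_{z=x}$. The partial gradient $\nabla_z\Phi$ has no effect in the limit.

## 4 Muon follows any vector field

### 4.1 The exact polar factor

Let $v:\mathbb R^k\to\mathbb R^k$ be a $C^2$ vector field such that

$$\|v(p)\|\le\tfrac12\ \text{ for all }p,\qquad\langle v(p),p\rangle<0\ \text{ for all large }\|p\|.\tag{3}$$

This is only a normalization. Any $C^2$ field on a neighborhood of a closed ball satisfies (3) after we multiply it by a positive constant and modify it outside the ball. Let $p_t\in\mathbb R^k$ denote the first $k$ entries of the first column of $W_t$.

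**Theorem 4.1 (Universality).** Let $v$ satisfy (3), let $R>0$, and let $m,n\ge(k+2)(N_\beta+1)$. There are a convex Lipschitz function $f:\mathbb R^{m\times n}\to\mathbb R$ that attains its minimum, and constants $\bar\lambda,C>0$, with the following properties.

Consider any regular run with $\sup_t\lambda_t\le\bar\lambda$ whose initial entries lie in $[-R,R]$. Define $\varepsilon_t$ by

$$p_{t+1}=p_t+\lambda_t\big(v(p_t)+\varepsilon_t\big).\tag{4}$$

1. The iterates $W_t$ are bounded, and $\limsup_t\|\varepsilon_t\|\le C\sqrt{\limsup_t\lambda_t}$.
2. If $\Delta_0=0$, which leaves $p_0\in[-R,R]^k$ free, then $\sup_t\|\varepsilon_t\|\le C\sqrt{\sup_t\lambda_t}$.
3. If $\lambda_t\to0$, then $W_t$ has a continuum of accumulation points, and $\liminf_tf(W_t)\ge\min f+1/C$.

Equation (4) is Euler's method for $\dot p=v(p)$. By Grönwall's inequality, when $\lambda_t\to0$ the sequence $p_t$ follows the flow of $v$ with vanishing error over each time window of fixed length. It is an asymptotic pseudotrajectory in the sense of [BH96]. For example, $\beta=0.95$ gives $N_\beta=300$, so the Lorenz equations fit into a $1505\times1505$ matrix.

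The bound $\bar\lambda$ is a choice of units. For a run on $W\mapsto f(\bar\lambda W)$ with stepsizes $\lambda_t\le1$, the theorem applies to the rescaled iterates $\bar\lambda W_t$. In contrast, the assumption $\sup_t\beta_t<1$ cannot be dropped. If $1-\beta_t$ is proportional to a vanishing stepsize, bounded runs do minimize $f$ [LLZ26, Theorem 3.2].

### 4.2 Newton–Schulz approximations

Implementations replace the polar factor by

$$\operatorname{polar}_\varphi(D)=U\varphi(\Sigma/\|D\|_F)V^\top,\qquad \operatorname{polar}_\varphi(0)=0,$$

where $\varphi$ is an odd polynomial. We assume that

$$0<\varphi(s)<\varphi'(0)\,s\qquad\text{for }0<s\le1 .\tag{5}$$

Every iterate of the cubic $(3s-s^3)/2$ satisfies (5). So does every iterate of the quintic $3.4445s-4.7750s^3+2.0315s^5$ of [Jor+24], because this quintic maps $(0,5/4]$ into itself and satisfies both inequalities there. After absorbing a constant into the stepsizes, we may assume that $\varphi\le1$ on $[0,1]$.

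**Theorem 4.2 (Universality with Newton–Schulz).** Let $\varphi$ satisfy (5). There is $n_0=n_0(\varphi,\beta,k)$ such that, for $m,n\ge n_0$, Theorem 4.1 holds for runs of type (a) that use $\operatorname{polar}_\varphi$. The only change is that $\lambda_t$ in (4) becomes $\kappa_t\lambda_t$, for some $\kappa_t\in[1/C,1]$.

One Newton–Schulz step is therefore enough to obtain every phase portrait.

## 5 Convergence of Muon is undecidable

A natural response to a counterexample is to look for a criterion that identifies the good instances. No computable criterion can identify them exactly, even when minimizing $f$ is a linear program.

**Theorem 5.1 (Undecidability).** Fix $\gamma\in(0,1]$ and $m,n\ge9(N_\beta+1)$. There are a convex piecewise-linear function $f:\mathbb R^{m\times n}\to\mathbb R$ with rational coefficients and minimum $0$, rational matrices $W^\circ$ and $W'$, and an undecidable set $\mathcal A\subset\mathbb N$ with the following property.

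Let $j\in\mathbb N$, and consider any regular run with $\|W_0-(W^\circ+jW')\|_F\le1$ and $\lambda_t\le(t+1)^{-\gamma}$.

- If $j\in\mathcal A$, then $W_t$ converges to a minimizer of $f$.
- If $j\notin\mathcal A$, then $f(W_t)\to\infty$.

The outcome is the same on a whole ball of initializations and for all the permitted schedules. Taking $\gamma=1/2$ covers both $\lambda_t=1/\sqrt{t+1}$ and $\lambda_t=1/(t+1)$. The function depends only on diagonal entries, so the theorem also applies to signed momentum. With $\beta=0$ it applies to sign subgradient descent on $\mathbb R^{144}$.

## 6 Conclusions and future directions

Stalling is one of many behaviors that Muon can have on a convex Lipschitz function. With momentum bounded away from one, its small-step dynamics on this class include every smooth flow on a ball. Error feedback minimizes all the functions constructed here, in the averaged sense of [Par+26], so the complexity comes from the uncorrected orthogonalization.

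Two questions remain. The first is whether the matrix size must grow as $\beta\to1$. The second is how much gradient noise the copying mechanism tolerates.

## 7 Limitations

Our matrices have side proportional to $1/(1-\beta)$, whereas the stalling examples of [Par+26, LLZ26] are $2\times2$. The size $n_0$ in Theorem 4.2 is not optimized, and Theorem 5.1 is proved only for the exact polar factor. We assume exact arithmetic, deterministic subgradients and no weight decay. The functions are worst-case constructions with a block structure, and we do not claim that training losses behave like them.

## References

[AFP21] G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[AMP95] E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* 138, 1995.

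[Ber+18] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

[BH96] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8, 1996.

[BP22] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.

[Bra95] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.

[CRW19] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[DD20] A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM J. Optim.* 30, 2020.

[DDJ26] T. Do, S. Dereich and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607, 2026.

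[Har59] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.* 9, 1959.

[HPJ26] K. Huang, S. Pu and K. H. Johansson. Muon attains $O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

[Jor+24] K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[Kar+19] S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[LLZ26] L. Lai, T. Lin and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Par+26] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

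[RKK18] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[SK26] M. Smirnova and A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.

[Tao17] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.

---

# Supplementary Material

## A Prior work

**Counterexamples for Muon.** The closest results are those of [Par+26] and [LLZ26]. From [Par+26] we take the diagonal reduction and the countability argument behind condition (b). Other failures come from sampling noise [DDJ26], shuffling [HPJ26] or an additional sign compression [SK26].

**Rare large gradients.** A rare large gradient can be outvoted by frequent small ones. This idea underlies the online and stochastic counterexamples of [RKK18, Kar+19]. The term $y_{\max}-\bar y$ produces the same imbalance across coordinates, within one deterministic convex function.

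**Complicated dynamics.** Universality theorems are known for potential wells [Tao17] and for replicator dynamics in games [AFP21]. Online gradient descent can perform polynomial-space computation when it is given a suitable sequence of losses [CRW19]. Subgradient curves can be periodic on pathological nonconvex functions [DD20], and several classical methods can have nonconvergent trajectories on smooth convex problems [BP22]. We know of no earlier universality theorem for Muon or sign descent on a fixed convex objective.

**Computation by flows.** Systems with piecewise-constant derivatives can simulate Turing machines [AMP95]. Appendix D uses Branicky's device of two memory banks that a clock updates in turn [Bra95]. Our convexifications use standard facts about differences of convex functions [Har59].

## B Proofs in Section 3

### B.1 Subgradients and updates

Sections B.1 and B.2 hold for all parameters with

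$$0<\rho\le1,\qquad0<\delta\le\tfrac18,\qquad A\ge2,\qquad N\ge 4/(\alpha\rho).\tag{6}$$

Every subgradient of a lift is supported on the entries that store $x$ and the replicas. The same is then true of $D_t$. Write $G^x_t$ and $D_t^x$ for the parts corresponding to $x$.

The SVD of a block diagonal matrix can be computed block by block. Hence the polar factor applies the sign function to each replica entry of $D_t$. It maps $D^x_t$ to $D^x_t/\|D^x_t\|$ in the column layout (with $0/0=0$), and to $\operatorname{sign}(D^x_t)$ in the diagonal layout. All other entries of $W_t$ stay fixed. Each entry moves by at most $\lambda_t$, so

$$|\Delta_{t+1}-\Delta_t|\le(A+1)\lambda_t.\tag{7}$$

By the sum and chain rules, every subgradient of $f$ satisfies

$$G^x\in\partial_x\Phi(x,z)+\zeta,\qquad|\zeta_l|\le\psi'_+(|x_l-z_l|),\tag{8}$$

where $\psi'_+$ is the right derivative.

**Lemma B.1.** Along a regular run, the part $g\in\mathbb R^N$ of $G_t$ belonging to a group $y$ has the form

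$$g_i=(\theta+\rho)\mathbf 1_{i=i^+}-(1-\theta+\rho)\mathbf 1_{i=i^-}+b_i,\qquad b_i=\frac{1-2\theta+\xi}{N}+\frac{\delta r_i}{N^2},\tag{9}$$

where:

- $y_{i^+}=y_{\max}$, $y_{i^-}=y_{\min}$ and $|\xi|\le\delta$;
- $\theta\in[0,1]$, with $\theta=1$ if the first branch in $S$ is strictly larger and $\theta=0$ if the second is;
- $|r_i|\le N$, $\sum_ir_i=0$, and $r_i-r_j\ge2$ whenever $y_i>y_j$.

*Proof.* Suppose first that the replicas in the group are distinct. The sum, chain and maximum rules give (9) for every subgradient, with $r_i=\sum_j\operatorname{sign}(y_i-y_j)$. The term $\xi/N$ collects the derivatives of $\Phi$ and $\psi$ through $z_l=A\bar y$. Thus $|\xi|\le2A\cdot\frac{\delta}{2A}=\delta$.

Under (b), the replicas remain distinct, because their differences change by integer multiples of the stepsizes.

For (a), note that every convex summand of $f$ is differentiable wherever $f$ is. The terms $|y_i-y_j|$ therefore force the replicas to be distinct at such points. The listed properties pass to limits, along a subsequence on which $i^+,i^-,r$ are constant and $\theta,\xi$ converge. ∎

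We record the consequences

$$|b_i|\le\frac5{4N},\qquad |g_i|\le3,\qquad\|g\|_1\le\frac{17}4,\qquad\sum_ig_i=\xi,\qquad b_i\le-\frac3{4N}\ \text{ if }\theta=1.\tag{10}$$

### B.2 Momentum respects the order of the replicas

Fix an integer $K\ge1$ with

$$\beta^K\le\frac{\alpha\delta}{4N^2},\tag{11}$$

and let $I_t=\{s\ge0:t-K<s\le t\}$. Fix a group. Let $m_i$ be its entries in $D_t$, and define $u_i$ by $y_{t+1,i}=y_{t,i}-\lambda_tu_i$. Write $i\succ j$ if $y_{s,i}>y_{s,j}$ for all $s\in I_t$.

**Lemma B.2.** If $i\succ j$, then $m_i>m_j$, $m_i\ge-2/N$ and $m_j\le2/N$. If $i_t^+\succ i_t^-$, then $m_{i_t^+}\ge\alpha\rho/2$ and $m_{i_t^-}\le-\alpha\rho/2$.

*Proof.* For $s\in I_t$ we have $i\ne i_s^-$ and $j\ne i_s^+$, so $g_{s,i}-g_{s,j}\ge2\delta/N^2$. By (1), (10) and (11),

$$m_i-m_j\ge2\alpha\delta/N^2-6\beta^K>0 .$$

The negative indicator term in (9) can affect $i$ only at times $s\le t-K$. Hence $m_i\ge-\frac5{4N}-2\beta^K\ge-\frac2N$. If $i=i_t^+$, the positive indicator term at time $t$ adds at least $\alpha\rho$, and $2/N\le\alpha\rho/2$ by (6). The bounds on $m_j$ are symmetric. ∎

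### B.3 Proof of Proposition 3.2

**Lemma B.3.** With the parameters of Section 3, the following hold for $c=1/5=2/A$.

- **(P1)** If $i_t^+\succ i_t^-$, then $u_{i_t^+}-u_{i_t^-}\ge c$, and $u_i\ge u_j$ whenever $i\succ j$.
- **(P2)** Let $t\ge K$. If $\theta_s=1$ for all $s\in I_t$, then $\bar u\le-c$. If $\theta_s=0$ for all $s\in I_t$, then $\bar u\ge c$.

*Proof.* Since $u_i=\operatorname{sign}(m_i)$, property (P1) follows from Lemma B.2.

For (P2), suppose that $\theta_s=1$ on $I_t$, and put $\pi_i=\sum_{s=0}^t\omega_{t,s}\mathbf 1_{i=i_s^+}$. Since $\beta^K\le1/8$, (10) gives

$$m_i\le2\pi_i-\frac{3}{4N}(1-\beta^K)+\frac5{4N}\beta^K\le2\pi_i-\frac1{2N}.$$

Thus $m_i\ge0$ requires $\pi_i\ge1/(4N)$.

Let $L=\lceil3/\alpha\rceil=N/5$. At most $L$ indices occur as $i_s^+$ with $t-L<s\le t$. By (1), the remaining $\pi_i$ sum to at most $\beta^L\le e^{-3}<1/20$. Therefore at most $L+4N/20=2N/5$ indices have $m_i\ge0$, and $\bar u\le\frac25-\frac35=-c$. The case $\theta_s=0$ is symmetric. ∎

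*Proof of Proposition 3.2.* We use only Lemma B.1, (P1), (P2), the relation $Ac=2$, and the fact that each entry moves by at most $\lambda_t$. Fix a group.

**Step 1: the replicas gather.** Put $\vartheta=2(K+1)\lambda$ and

$$V_t=\sum_{i<j}\big(|y_{t,i}-y_{t,j}|-\vartheta\big)_+ .$$

Let $t\ge t_0$. A gap between two replicas changes by at most $2\lambda$ per step. If $y_{t,i}-y_{t,j}>2K\lambda$, then $i\succ j$ and $i_t^+\succ i_t^-$. By (P1) this gap does not increase, and it stays positive. A gap of size at most $2K\lambda$ has size at most $\vartheta$ after the step. Hence no summand of $V_t$ ever increases.

While $V_t>0$, the summand of the pair $\{i_t^+,i_t^-\}$ is positive. By (P1), it either drops by at least $c\lambda_t$ or becomes zero permanently. The second event happens at most $N^2$ times. The first index $t_1\ge t_0$ with $V_{t_1}=0$ therefore satisfies

$$\tau_{t_1}-\tau_{t_0}\le N^2(\Delta_{t_0}/c+\lambda).$$

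From then on, $y_{\max}-y_{\min}\le\vartheta$.

**Step 2: their mean catches up.** Let $e_t=x_{t,l}-z_{t,l}$, which changes by at most $(A+1)\lambda_t$ per step. Put

$$e^*=\psi^{-1}(\vartheta)+K(A+1)\lambda .$$

Suppose that $t\ge t_1+K$ and $e_t>e^*$. For every $s\in I_t$ we have $\psi(e_s)>\vartheta$ and $\psi(-e_s)=0$. The first branch in $S$ exceeds $\vartheta$ and the second does not, so $\theta_s=1$. By (P2),

$$0<e_{t+1}\le e_t+\lambda_t-Ac\lambda_t=e_t-\lambda_t .$$

The case $e_t<-e^*$ is symmetric. Thus $|e_t|$ decreases at least at unit rate until it is at most $e^*$. Afterwards it never exceeds $e^*+(A+1)\lambda$.

This phase takes elapsed time at most $|e_{t_1+K}|+\lambda$, and

$$|e_{t_1+K}|\le\Delta_{t_0}+(A+1)(\tau_{t_1}-\tau_{t_0}+K\lambda).$$

Adding the waiting times proves the claim, with $C_0$ depending only on $N$, $K$ and $c$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

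Use the column layout with $d=k+2$, and write $x=(p,q)$ with $q\in\mathbb R^2$. Take

$$\psi(e)=\frac{\delta}{2A}\int_0^{e_+}\min\{s,1\}\,ds .$$

Then $\psi'(|e|)\le|e|$, and $\psi^{-1}(s)=O(\sqrt s)$ for bounded $s$. We always take $\bar\lambda\le1$.

**Step 1: a field of unit length.** Muon moves $x$ at unit speed, so we use $q$ to absorb the speed that $p$ does not need.

The initialization satisfies $\Delta_0\le(A+1)R$. Put $T_0=C_0((A+1)R+1)$, which does not depend on $\Phi$. Choose $R_1\ge\sqrt d\,R+T_0+2$ such that $\langle v(p),p\rangle<0$ for $\|p\|\ge R_1$. Choose $o\in\mathbb R^2$ with $\|o\|=R_1+2$.

For $\|q-o\|\ge1$, let $J(q)$ be the unit vector in the direction of

$$(3-\|q-o\|)(q-o)+(q-o)^\perp,$$

where $\perp$ denotes rotation by a right angle. Extend $J$ smoothly to $\mathbb R^2$ with a cutoff. The field

$$F(x)=\Big(v(p),\ \sqrt{1-\|v(p)\|^2}\,J(q)\Big)$$

is $C^2$, and it has unit length on the compact set

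$$\mathcal K=\{x:\ \|p\|\le R_1+1,\ \ 1\le\|q-o\|\le2R_1+3\}.$$

This set contains the ball $\|x\|\le R_1$.

**Step 2: the convex function.** Let $B\subset\mathbb R^{2d}$ be a closed ball centered at $0$ whose interior contains all $(x,z)$ with $x\in\mathcal K$ and $\|x-z\|_\infty\le1$. Define

$$P(x,z)=-\langle F(z),x-z\rangle+\frac\mu2\big(\|x-z\|^2+\|z\|^2\big).$$

The first term and its Hessian are bounded on $B$, and the second term is a positive definite quadratic form. For large $\mu$, the function $P$ is therefore convex on $B$ and positive on $\partial B$.

Let $\Phi_0$ be the supremum of the affine functions tangent to $P$ at points of $B$. It is convex and Lipschitz on $\mathbb R^{2d}$, and it equals $P$ on $B$. It is coercive, since it vanishes at $0$ and is positive on $\partial B$.

Choose $\epsilon>0$ so that $\Phi=\epsilon\Phi_0$ is $\frac\delta{2A}$-Lipschitz, and let $f$ be its lift. Since $S(y,e)\ge\rho(y_{\max}-y_{\min})$, the function $f$ is coercive in the entries on which it depends. Hence it attains its minimum.

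From now on, $C$ denotes constants that depend neither on the run nor on $\bar\lambda$. We have $\nabla_xP=-F(z)+\mu(x-z)$, so (8) gives

$$\|G_s^x+\epsilon F(x_s)\|\le C\Delta_s\qquad\text{if }x_s\in\mathcal K\text{ and }\Delta_s\le1.\tag{12}$$

**Step 3: the error of one step.** Suppose that $x_s\in\mathcal K$, $\Delta_s\le\eta\le1$ and $\lambda_s\le\lambda$ for $\sigma\le s\le t$. By (12), for these $s$,

$$\|G_s^x+\epsilon F(x_t)\|\le C\big(\eta+(t-s)\lambda\big).$$

By (1), we have $\sum_s\omega_{t,s}(t-s)\le1/\alpha$ and $\Omega:=\sum_{s\ge\sigma}\omega_{t,s}\ge\alpha$. The earlier subgradients are bounded and have total weight at most $\beta^{t-\sigma+1}$. They contribute nothing if $\sigma=0$. Hence

$$\|D_t^x+\Omega\epsilon F(x_t)\|\le C\big(\eta+\lambda+\beta^{t-\sigma+1}\mathbf 1_{\sigma>0}\big).\tag{13}$$

Now use $\|F(x_t)\|=1$ and the inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|b\|}$. We obtain

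$$\Big\|\frac{x_{t+1}-x_t}{\lambda_t}-F(x_t)\Big\|\le C\big(\eta+\lambda+\beta^{t-\sigma+1}\mathbf 1_{\sigma>0}\big).\tag{14}$$

**Step 4: the run stays in $\mathcal K$.** Let $\sigma$ and $t_*$ be the first indices with $\tau_\sigma\ge T_0$ and $\tau_{t_*}\ge T_0+1$. For $t\le t_*$ we have $\|x_t\|\le\sqrt d\,R+T_0+2\le R_1$, so $x_t\in\mathcal K$.

Proposition 3.2 gives $\Delta_s\le C\sqrt{\bar\lambda}$ for $s\ge\sigma$. For $t\ge t_*$ we also have $t-\sigma+1\ge1/\bar\lambda$. If $\bar\lambda$ is small and the run has stayed in $\mathcal K$ up to time $t\ge t_*$, the right side of (14) is therefore at most $C(\sqrt{\bar\lambda}+\beta^{1/\bar\lambda})$.

Consider the three compact subsets of $\mathcal K$ given by

$$\|p\|\ge R_1,\qquad\|q-o\|\le2,\qquad\|q-o\|\ge2R_1+2 .$$

On these sets, respectively, $F$ decreases $\|p\|$, increases $\|q-o\|$ and decreases $\|q-o\|$, each at a rate bounded away from zero. For small $\bar\lambda$, the step from $x_t$ to $x_{t+1}$ does the same. From outside one of these sets, a step of length at most one cannot violate the corresponding constraint of $\mathcal K$.

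By induction, $x_t\in\mathcal K$ for all $t$. Since $\Delta_t$ is bounded, so is $W_t$.

**Step 5: the three claims.** Let $\limsup_t\lambda_t<\lambda\le2\bar\lambda$. By Proposition 3.2, there is an index $\sigma$ after which $\lambda_s\le\lambda$ and $\Delta_s\le C\sqrt\lambda$. Letting $t\to\infty$ in (14), and then $\lambda\downarrow\limsup_t\lambda_t$, proves claim 1.

If $\Delta_0=0$, put $\lambda=\sup_t\lambda_t$. Proposition 3.2 and (7) give $\Delta_s\le C\sqrt\lambda$ for all $s$. Then (14) with $\sigma=0$ proves claim 2.

If $\lambda_t\to0$, the left side of (14) tends to zero. The radial component of $J$ has the sign of $3-\|q-o\|$, and its angular component is bounded below by a positive constant on $\mathcal K$. Since $\sum_t\lambda_t=\infty$, it follows that $\|q_t-o\|\to3$, while the angle of $q_t-o$ tends to infinity with vanishing increments. Every point of this circle is thus an accumulation point of $q_t$.

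Finally, $\Delta_t\to0$ gives

$$f(W_t)=\frac{\epsilon\mu}2\|x_t\|^2+o(1).$$

We have $\liminf_t\|x_t\|\ge\|o\|-3\ge1$ and $\min f\le f(0)=0$. This proves claim 3. ∎

### C.2 Proof of Theorem 4.2

We choose new parameters satisfying (6) for which (P1) and (P2) hold. Now $u_i=\varphi(m_i/\nu)$, where $\nu=\|D_t\|_F$. By (8) and (10), $\nu\le5d$ for all such parameters.

**Parameters.** Put $\chi(s)=\varphi'(0)s-\varphi(s)$. This function is odd, positive on $(0,1]$, and $o(s)$ at zero. Let $\chi_0>0$ be its minimum on $[\alpha/(10d),1]$. Choose $\delta\le1/8$ and $\rho\le\alpha/4$ so small that

$$\frac{2\varphi'(0)\delta}{\alpha}+\frac{10}\alpha\sup_{0<s\le4\rho/\alpha}\frac{\chi(s)}s\le\frac{\chi_0}2.\tag{15}$$

By (5), there is $s_0\in(0,1]$ such that $\varphi$ is increasing on $[-s_0,s_0]$ and $\varphi\ge\varphi(s_0)$ on $[s_0,1]$. Choose $N\ge4/(\alpha\rho s_0)$, and choose $K$ as in (11). Finally, set

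$$c=\min\Big\{\frac{\chi_0}{2N},\ \min_{[\alpha\rho/(10d),\,1]}\varphi\Big\},\qquad A=\frac2c .$$

**Property (P1).** Suppose that $i_t^+\succ i_t^-$. Lemma B.2 gives $u_{i_t^+}\ge c$, $u_{i_t^-}\le-c$ and $\nu\ge\alpha\rho/2$.

If $i\succ j$, the numbers $s=m_i/\nu$ and $s'=m_j/\nu$ satisfy $s>s'$, $s\ge-s_0$ and $s'\le s_0$. Hence

$$u_i\ge\varphi(\min\{s,s_0\})\ge\varphi(\max\{s',-s_0\})\ge u_j .$$

**Property (P2).** Suppose that $\theta_s=1$ on $I_t$. During this window the negative indicator term in (9) has size $\rho$. Hence $m_i\ge-\rho-2/N\ge-2\rho$ for all $i$, and

$$\nu\ge m_{i_t^+}\ge\alpha-2\rho\ge\alpha/2 .$$

By (10), we have $|\sum_im_i|\le\delta$ and $\sum_i|m_i|\le5$. Therefore

$$
\sum_iu_i=\frac{\varphi'(0)}\nu\sum_im_i-\sum_i\chi(m_i/\nu)\le\frac{2\varphi'(0)\delta}\alpha-\chi_0+\sum_{m_i<0}\chi(|m_i|/\nu)\le-\frac{\chi_0}2 ,
$$

where the last inequality follows from (15). Thus $\bar u\le-c$. The case $\theta_s=0$ is symmetric.

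**Conclusion.** Proposition 3.2 now holds with constants depending on $\varphi$, $\beta$ and $d$. The construction in Section C.1 and the estimate (13) are unchanged. The update of $x$ is

$$x_{t+1}=x_t-\kappa_t\lambda_t\frac{D_t^x}{\|D_t^x\|},\qquad\kappa_t=\varphi(\|D_t^x\|/\nu).$$

For small $\bar\lambda$, (13) gives $\|D_t^x\|\ge\alpha\epsilon/2$ for $t\ge t_*$, and for all $t$ in the setting of claim 2. At these times $\kappa_t\in[1/C,1]$, and (14) holds with $\kappa_t\lambda_t$ in the denominator. Steps 4 and 5 then apply as written. At the finitely many remaining times we may define $\varepsilon_t$ using $\kappa_t=1$. ∎

## D Proofs in Section 5

We first show that Muon obeys any piecewise-linear switching rule, up to a shrinking tolerance. We then give a rule that simulates a counter machine. Throughout, *piecewise-linear* means built from rational affine functions by finitely many maxima and rational linear combinations. Such functions are globally Lipschitz.

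### D.1 Switching rules

Use the diagonal layout. Let $x(\tau)$ be the linear interpolation with $x(\tau_t)=x_t$. Each of its coordinates has speed at most one.

**Lemma D.1.** Let $H:\mathbb R^d\to\mathbb R^d$ be piecewise-linear with $H(0)=0$. There are a piecewise-linear lift $f$ and constants $\epsilon>0$ and $C_1\ge1$ such that $f(0)=0$, $f\ge\epsilon\|z\|_1$, and the following holds for all small $\kappa>0$.

Every regular run with $\lambda_t\le\kappa(t+1)^{-\gamma}$ and $\Delta_0\le(A+1)\kappa$ satisfies, for every $l$ and almost every $\tau$,

$$\dot x_l(\tau)=\operatorname{sign}H_l(x(\tau))\quad\text{whenever}\quad|H_l(x(\tau))|>\eta(\tau):=C_1\kappa(1+\tau)^{-\gamma}.\tag{16}$$

*Proof.* Put $h_l(z)=z_l+H_l(z)$. Differences of convex piecewise-linear functions are closed under maxima, by the identity

$$\max\{f_1-f_2,\ g_1-g_2\}=\max\{f_1+g_2,\ g_1+f_2\}-(f_2+g_2).$$

So we can write $h_l=h_l^+-h_l^-$ with $h_l^\pm$ convex and piecewise-linear. After subtracting the same affine function from both, we may assume that $h_l^++h_l^-$ is nonnegative and vanishes at $0$. Define

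$$\Phi_0(x,z)=\|z\|_1+\sum_l\Big(|x_l-h_l(z)|+h_l^+(z)+h_l^-(z)\Big).$$

The $l$-th summand equals $\max\{x_l+2h_l^-(z),\ 2h_l^+(z)-x_l\}$, so $\Phi_0$ is convex. Let $f$ be the lift of $\Phi=\epsilon\Phi_0$ with $\psi(e)=\epsilon e_+/2$, where the rational number $\epsilon>0$ is small enough for Definition 3.1. Then $f(0)=0$ and $f\ge\epsilon\|z\|_1$.

Below, $C$ does not depend on $\kappa$ or on the run. We claim that

$$\Delta_t\le C\kappa(1+\tau_t)^{-\gamma}.\tag{17}$$

Proposition 3.2 with $t_0=0$, together with (7), gives $\Delta_t\le C\kappa$ for all $t$. This proves (17) when $\tau_t\le2$.

Otherwise, let $t_0$ be the last index with $\tau_{t_0}\le\tau_t-1$. The steps are at most one, so $t_0+1\ge\tau_t-1$. Thus $\lambda_s\le C\kappa(1+\tau_t)^{-\gamma}$ for $s\ge t_0-K$. The waiting time in Proposition 3.2 is at most $C\kappa\le1$, and (17) follows.

Now let $\tau\in(\tau_t,\tau_{t+1})$ and $s\in I_t$. By (17) and the stepsize bound, both $x_s$ and $z_s$ are within $C\kappa(1+\tau)^{-\gamma}$ of $x(\tau)$. For a suitable $C_1$, this gives

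$$\big|h_l(z_s)-x_{s,l}-H_l(x(\tau))\big|\le\eta(\tau).$$

If $H_l(x(\tau))>\eta(\tau)$, then (8) yields $(G_s^x)_l\le-\epsilon/2$ for all $s\in I_t$. At all times, $|(G^x_s)_l|\le3\epsilon/2$. By (11),

$$(D_t^x)_l\le-\alpha\epsilon/2+3\epsilon\beta^K/2<0,$$

so $\dot x_l(\tau)=1$. The other sign is symmetric. ∎

### D.2 The machine and its switching rule

A two-counter machine has configurations $\mathsf c=(s,n_1,n_2)\in\{0,\dots,Q\}\times\mathbb N^2$. One step adds a vector $\Gamma(\mathsf c)$, which depends only on the state $s$ and on which counters are zero. Counters change by at most one, so $\|\Gamma(\mathsf c)\|_\infty\le Q$. State $0$ is the halting state, and there $\Gamma=0$.

We use Minsky's theorem [Min67, Chapter 14]: there is such a machine for which

$$\mathcal A=\{j:\text{the machine halts when started from }(1,j,0)\}$$

is undecidable. Fix this machine.

Extend $\Gamma$ to a piecewise-linear map on $\mathbb R^3$ that is constant within sup-distance $1/4$ of every configuration. To do so, sum over the finitely many states and zero patterns, weighting each increment by a minimum of three one-variable trapezoid or ramp functions. Put $T(p)=p+\Gamma(p)$.

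Take $d=9$ and $x=(a,b,p,q,w)$. The pair $(a,b)$ is a clock, $p,q\in\mathbb R^3$ are memory banks, and $w$ is a halting flag. Let $\hat a=a+b/2$, and define, componentwise,

$$\operatorname{clip}_b(s)=\max\{-b_+,\min\{s,b_+\}\}.$$

This has absolute value $\min\{|s|,b_+\}$, and it has the sign of $s$ when $b>0$. The *running rule* for $x'=(a,b,p,q)$ is

$$
\begin{aligned}
H^{\rm run}_a&=-b,\qquad H^{\rm run}_b=\hat a,\\
H_p^{\rm run}&=\operatorname{clip}_{b}(\hat a\mathbf 1)+\operatorname{clip}_{-b}\big(T(q+b\mathbf 1)-p\big),\\
H_q^{\rm run}&=\operatorname{clip}_{-b}(-\hat a\mathbf 1)+\operatorname{clip}_{b}\big(T(p-b\mathbf 1)-q\big).
\end{aligned}
$$

It is invariant under the change of variables $(a,b,p,q)\mapsto(-a,-b,q,p)$. The full rule is

$$
\begin{aligned}
H_{x'}&=\operatorname{clip}_{w-2}(H^{\rm run})+\operatorname{clip}_{2-w}(-x'),\\
H_w&=\min\Big\{4,\ 8(w-3)_+,\ 16\big(\min\{p_1,q_1\}-\tfrac14\big)_+\Big\}-w .
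\end{aligned}
$$

We have $H(0)=0$, so Lemma D.1 applies. For small $\kappa$, and while $w\ge5/2$, the vector $x'$ obeys (16) with $H^{\rm run}$ in place of $H$.

### D.3 One half-turn of the clock

In what follows, distances are in the sup norm. Let $\mathsf c_0=(1,j,0),\mathsf c_1,\dots$ be the computation of the machine, and put $\mathsf c_{-1}=\mathsf c_0$.

**Lemma D.2.** Suppose that $x'$ obeys the running rule with a sufficiently small constant tolerance $\eta$, and that $E+17\eta\le1/8$. Assume that at time $0$,

$$a=R\ge Q+2,\qquad|b|\le\eta,\qquad\|p-\mathsf c_i\|\le E,\qquad\|q-\mathsf c_{i-1}\|\le E .$$

Then there is a time $\tau'\ge3R$ at which $b=0$, $a\le-2R$ and $\|p-\mathsf c_i\|\le E+17\eta$. Moreover:

1. $\|q-\mathsf c_{i+1}\|\le E+17\eta$ on $[2Q+1,\tau']$;
2. $|a|+|b|\ge R/2$ on $[0,\tau']$;
3. if $\mathsf c_{i+1}$ is not halting, then $\min\{p_1,q_1\}\ge1/2$ on $[0,\tau']$.

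*Proof.* **The clock.** Initially $\hat a>\eta$, so $\dot b=1$, and $b$ passes $\eta$ within time $2\eta$. While $b>\eta$, we have $\dot a=-1$, so $\hat a$ decreases at rate at least $1/2$. The rate is exactly $1/2$ until $\hat a=\eta$, which happens at time $2R+O(\eta)$.

Next, $\hat a$ crosses $[-\eta,\eta]$ within time $4\eta$. After that, $\dot b=-1$ until $b=0$. This occurs at a time $\tau'=4R+O(\eta)$. Throughout $[0,\tau']$,

$$a=R-\tau+O(\eta),\qquad b=\min\{\tau,\ 4R-\tau\}+O(\eta),\qquad b\ge-\eta,$$

with absolute implied constants. This proves the claims about $\tau'$, $a$ and $b$.

**The bank that is read.** Outside three intervals of total length at most $7\eta$, we have $b>\eta$ and $|\hat a|>\eta$. There $\dot p=\operatorname{sign}(\hat a)\mathbf 1=\dot b\,\mathbf 1$. Hence $p-b\mathbf 1$ changes by at most $14\eta$, and it stays within $E+15\eta$ of $\mathsf c_i$. Since $\Gamma$ is constant on this neighborhood, $T(p-b\mathbf 1)$ stays within $E+15\eta$ of $\mathsf c_{i+1}$.

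**The bank that is written.** On $(2\eta,\tau'-\eta)$, any coordinate of $q$ that is farther than $E+16\eta$ from the corresponding coordinate of $\mathsf c_{i+1}$ moves toward it at unit speed. The initial distance is at most $2Q+1/8$. The last interval, of length $\eta$, adds at most $\eta$ to the error. This proves claim 1.

If $\mathsf c_{i+1}$ is not halting, the states of $\mathsf c_{i-1}$, $\mathsf c_i$ and $\mathsf c_{i+1}$ are all at least $1$. The estimates above give $p_1,q_1\ge7/8-3\eta\ge1/2$, which is claim 3. ∎

### D.4 Proof of Theorem 5.1

Let $f$ be given by Lemma D.1. Let $W^{(j)}$ be the matrix with

$$x=(Q+3,\ 0,\ \mathsf c_0,\ \mathsf c_0,\ 4),\qquad y^l=(x_l/A)\mathbf 1,$$

and all other entries zero. It is rational and affine in $j$.

Consider a regular run with $\|W_0-W^{(j)}\|_F\le\kappa$ and $\lambda_t\le\kappa(t+1)^{-\gamma}$. Then $\Delta_0\le(A+1)\kappa$, so (16) holds. Also $\Delta_t\to0$ by Proposition 3.2.

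**The errors are summable.** As long as $w\ge5/2$, we apply Lemma D.2 repeatedly, exchanging the banks by symmetry after each half-turn. The proof of the lemma also gives its bounds on any initial part of a half-turn during which $w\ge5/2$.

The amplitude of the clock at least doubles each time, so half-turn $i\ge0$ starts no earlier than time $2^i-1$. Its tolerance is therefore at most $C_1\kappa2^{-\gamma i}$. The accumulated error is at most

$$\kappa+17C_1\kappa\sum_{i\ge0}2^{-\gamma i}.$$

Fix a rational $\kappa$, independent of $j$, that makes this at most $1/8$ and is small enough for Lemmas D.1 and D.2. Every half-turn then performs one step of the machine correctly.

**The machine does not halt.** By claim 3 of Lemma D.2, $\min\{p_1,q_1\}\ge1/2$ up to the first time at which $w=5/2$. Up to that time, $H_w=4-w$ whenever $w\ge7/2$. So $w$ stays within $\eta(0)$ of $4$, and that time never arrives.

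The clock therefore runs forever, and $\|x_t\|\to\infty$ by claim 2. Since $\Delta_t\to0$, we obtain $f(W_t)\ge\epsilon\|z_t\|_1\to\infty$.

**The machine halts.** We always have $w\le4+\eta(0)$, because $H_w\le4-w$. Suppose that $w>5/2$ forever. Consider the half-turn that writes the halting configuration. By claim 1, $\min\{p_1,q_1\}\le1/8$ for at least $3(Q+2)-(2Q+1)\ge5$ units of time. During this time $H_w=-w$, so $\dot w=-1$. This is a contradiction.

Hence $w$ reaches $5/2$. For $w\le3$ we have $H_w=-w$, so (16) and $\eta(\tau)\to0$ give $w\to0$. Once $w\le1$, every coordinate of $x'$ whose absolute value exceeds $\eta(\tau)$ moves toward zero at unit speed. Thus $x_t\to0$.

Since $\Delta_t\to0$, the replicas also tend to zero. The remaining entries are constant, so $W_t$ converges to a matrix at which $f=0$.

**Rescaling.** Put $\tilde f(W)=f(\kappa W)$ and $W^\circ+jW'=W^{(j)}/\kappa$. The polar factor is invariant under positive scaling. If $W_t$ is a regular run on $\tilde f$ with stepsizes $\lambda_t$, then $\kappa W_t$ is therefore a regular run on $f$ with stepsizes $\kappa\lambda_t$. The function $\tilde f$ has all the properties stated in the theorem. ∎
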